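# Admissibility of the BHEP and energy tests for normality in any dimension, and a dimension effect for the Stein–Fourier test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether established tests for $d$-variate normality can be uniformly improved at a fixed sample size $n$, the alternatives being all non-normal absolutely continuous laws. We prove that the BHEP tests and the energy test are admissible among all tests, for every dimension, every level and every $n\ge d+2$. The same holds for Mardia's skewness test if $n\ge d+3$, and for the Jarque–Bera test if $n\ge3$. These tests cannot even be improved locally, that is, along all small bounded perturbations of normal laws. The Stein–Fourier test of Ebner, Henze and Strieder with weight parameter $a$ shares this property if $d=1$ and $n\ge 3+1/(2a)$. If $d\ge2$, however, then for fixed $a$, fixed level and all large $n$, a randomized affine invariant test of the same size is locally strictly more powerful in every direction. Adding a multiple of order $d/n$ of the BHEP statistic removes this defect. Whether the unmodified test can be improved globally for $d\geq2$ remains open.

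## 1 Introduction

Much of multivariate analysis presupposes normally distributed data, and many tests are available for checking this assumption. New proposals are usually compared with older ones by simulation at fixed sample sizes. Behind these comparisons lies a mathematical question: can an established test be beaten against all alternatives at once?

Let $X_1,\ldots,X_n$ be i.i.d. random vectors in $\mathbb R^d$ with an absolutely continuous law $P$, where $n\ge d+2$. With $\mathcal N_d$ denoting the class of non-degenerate normal laws, the hypothesis is
$$H_0:\ P\in\mathcal N_d .$$
A test is any measurable function $\phi:(\mathbb R^d)^n\to[0,1]$. It is *admissible* if no test $\phi'$ satisfies $\mathbb E_P\phi'\le\mathbb E_P\phi$ for each $P\in\mathcal N_d$ and $\mathbb E_P\phi'\ge\mathbb E_P\phi$ for each other absolutely continuous $P$, with at least one strict inequality. The competitor $\phi'$ need not be invariant in any sense.

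Let $\overline X$ be the sample mean, $S=n^{-1}\sum_j(X_j-\overline X)(X_j-\overline X)^\top$, and $Y_j=S^{-1/2}(X_j-\overline X)$. Put
$$\psi_n(t)=\frac1n\sum_{j=1}^n e^{\mathrm it^\top Y_j},\qquad \psi(t)=e^{-\|t\|^2/2},\qquad w_a(t)=e^{-a\|t\|^2},\quad a>0 .$$
We mainly consider the affine invariant statistics
$$B_{n,a}=n\int|\psi_n(t)-\psi(t)|^2w_a(t)\,dt,\qquad T_{n,a}=n\int\|\nabla\psi_n(t)+t\psi(t)\|^2w_a(t)\,dt,$$
$$\mathrm{EN}_n=2\sum_{j}\mathbb E_W\|\lambda_nY_j-W\|-n\,\mathbb E\|W-W'\|-\frac{\lambda_n}n\sum_{i,j}\|Y_i-Y_j\|.$$
Here $W,W'$ are independent standard normal vectors, and $\lambda_n>0$ is a normalizing constant whose value will not matter.

The first is the Baringhaus–Henze–Epps–Pulley (BHEP) statistic [1, 8, 11]. A particular choice $a=a(n,d)$ gives the Henze–Zirkler test [12]. The second was derived by Ebner, Henze and Strieder [7] from the Fourier form of a multivariate Stein equation. The third is the energy statistic [19]. Each test rejects for large values.

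We show that the tests based on $B_{n,a}$ and $\mathrm{EN}_n$ are admissible, and even locally admissible in the sense of Section 2, for all $d$ and all $n\ge d+2$. For $T_{n,a}$, with $a$ and the level fixed and $n$ large, local admissibility holds if and only if $d=1$.

The literature on these tests is reviewed in [6, 10]. Its theoretical part is mainly asymptotic; see [7, 11] and, for the complete limit spectrum of the BHEP statistic, [5]. Asymptotic admissibility of goodness-of-fit tests is treated in [21]. For fixed $n$, sample skewness and kurtosis are locally best invariant against certain one-parameter families [9, 20]. In parametric models, admissibility is classically proved by convexity [2, 18] or by constructing priors [14]. Matthes and Truax [16] obtained a complete class theorem in the presence of nuisance parameters, and Brown and Marden [3] studied local admissibility for simple hypotheses. We know of no earlier proof that one of the established consistent tests for multivariate normality is admissible at a finite sample size. From Kiefer and Schwartz [14] we borrow the device of writing a negative power of $\det S$ as a Gaussian integral.

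Section 2 derives the conditions that any improvement must satisfy. Section 3 gives a criterion for admissibility and applies it to the classical tests. Section 4 treats $T_{n,a}$, and Section 5 lists open problems. The longest proof is in Appendix A.

Throughout, $\varphi$ is the standard normal density on $\mathbb R^d$, and $\mathbb E_0$ denotes expectation under this law. A statistic is *additive* if it has the form $\sum_j\ell(Y_j)$ with $\ell$ continuous. We write $R\simeq R'$ if $R-CR'$ is additive for some constant $C>0$. We often use $\sum_jY_j=0$ and $\sum_jY_jY_j^\top=n\mathrm I_d$, which imply $\|Y_j\|\le\sqrt n$.

## 2 Basic properties of improvements

A *direction* is a bounded measurable function $h:\mathbb R^d\to\mathbb R$ that is not almost everywhere constant. For $N\in\mathcal N_d$ and small $|\varepsilon|$, let $N_{\varepsilon,h}$ be the law whose $N$-density is proportional to $1+\varepsilon h$. It is not normal for small $\varepsilon\ne0$, because the log-ratio of two distinct normal densities is unbounded. With $\varepsilon=n^{-1/2}$, such laws are the contiguous alternatives of [7]. Here, $n$ is fixed.

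We call $\phi'$ *locally at least as good as* $\phi$ if, for each $N\in\mathcal N_d$ and each direction $h$,
$$\mathbb E_N\phi'\le\mathbb E_N\phi,\qquad \mathbb E_{N_{\varepsilon,h}}\phi'\ge\mathbb E_{N_{\varepsilon,h}}\phi\quad\text{for }0<|\varepsilon|<\varepsilon_0,$$
where $\varepsilon_0>0$ may depend on $N$ and $h$. The test $\phi$ is *locally admissible* if each such $\phi'$ has the same power function as $\phi$ on all absolutely continuous laws. Local admissibility implies admissibility.

**Lemma 2.1.** *Let $\phi'$ be locally at least as good as $\phi$, put $D=\phi'-\phi$, and let $N\in\mathcal N_d$. Then*
$$\mathbb E_N\Big[D\sum_jf(X_j,\overline X,S)\Big]=0 \tag{1}$$
*whenever $\mathbb E_N|f(X_1,\overline X,S)|<\infty$. Moreover,*
$$\mathbb E_N\Big[D\,\Big\|\sum_jH(X_j)\Big\|^2\Big]\ge0 \tag{2}$$
*for each $N$-square integrable function $H$ with values in a separable complex Hilbert space.*

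**Proof.** For a direction $h$, the polynomial $\varepsilon\mapsto\mathbb E_N[D\prod_j(1+\varepsilon h(X_j))]$ is nonpositive at $0$ and nonnegative in a punctured neighbourhood of $0$. Hence
$$\mathbb E_ND=0,\qquad \mathbb E_N\Big[D\sum_jh(X_j)\Big]=0,\qquad \mathbb E_N\Big[D\sum_{i<j}h(X_i)h(X_j)\Big]\ge0 .$$
By the first relation, the other two also hold for constant $h$. The third relation and the second, applied to $h^2$, give (2) for bounded real $H$. Truncation and expansion in an orthonormal basis give the general case.

The second relation holds for every $N$, and $(\overline X,S)$ is sufficient and complete for $\mathcal N_d$. Thus $\mathbb E_N[D\sum_jh(X_j)\mid\overline X,S]=0$. The finite signed measure $C\mapsto\mathbb E_N[D\sum_j\mathbf 1_C(X_j,\overline X,S)]$ therefore vanishes on product sets, and so it is zero. This proves (1). ∎

Although the class of alternatives is very large, admissibility is not automatic.

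**Example 2.2.** Let $d=1$, and let $\phi$ reject if the studentized range $\max_jY_j-\min_jY_j$ of [4] exceeds $c$, where $7/2\le c\le\sqrt n$. Put $r=2c/7$ and $u=(2r,-r,-r)$. Choose $z\in[-1,1]^{n-6}$ with sum $0$ and sum of squares $n-12r^2$. The samples $(u,u,z)$ and $(-u,-u,z)$ have studentized range $3r<c$, while $(u,-u,z)$ and $(-u,u,z)$ have studentized range $4r>c$.

Let $q_v$ be the indicator of a ball of small fixed radius around $v$. Then $\phi+(q_u-q_{-u})\otimes(q_u-q_{-u})\otimes q_z$ is a test. At a density $f$, its power exceeds that of $\phi$ by
$$\Big(\int(q_u-q_{-u})f^{\otimes3}\Big)^2\int q_zf^{\otimes(n-6)}\ \ge 0.$$
This vanishes for normal $f$, since a rotation about the diagonal of $\mathbb R^3$ takes $u$ to $-u$. It is positive for the uniform density on $[-3r/2,3r]$. Thus $\phi$ is inadmissible.

## 3 Admissible tests for normality

Inequality (2) does not apply directly to a quadratic statistic in $Y_1,\ldots,Y_n$, because the standardization depends on the data. We remove this dependence by a random affine map.

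Let $G$ be an $m\times d$ matrix and $g$ an $m$-vector, with independent standard normal entries that are independent of the data. Let $L(G)\subset\mathbb R^m$ be the column space of $G$. Consider a measurable function $H(z,L)$ of a point $z\in\mathbb R^m$ and a subspace $L$, with values in a separable complex Hilbert space, whose norm is bounded by a polynomial in $\|z\|$. Put
$$Q(H)=\mathbb E_{G,g}\Big\|\sum_{j=1}^nH\big(GY_j+g,\,L(G)\big)\Big\|^2 .$$
Let $\mathcal C_m$ be the class of statistics $R$ with $R\simeq Q(H)$ for some such $H$. Taking direct sums of Hilbert spaces shows that $\mathcal C_m$ is a convex cone.

**Theorem 3.1.** *Let $R\in\mathcal C_m$, $n\ge d+m+1$ and $c\in\mathbb R$. Each test that is locally at least as good as $\mathbf 1\{R>c\}$ coincides with it almost everywhere on $\{R\ne c\}$.*

**Proof.** For a fixed sample $x_1,\ldots,x_n$, substitute $G=VS^{1/2}$ and $g=V\overline x+b$. The Jacobian is $(\det S)^{m/2}$, and
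$$GY_j+g=Vx_j+b,\qquad L(G)=L(V),\qquad \operatorname{tr}(GG^\top)+\|g\|^2=\frac1n\sum_j\|Vx_j+b\|^2 .$$
With $C=(2\pi)^{-m(d+1)/2}$, it follows that
$$\frac{Q(H)}{(\det S)^{m/2}}\prod_j\varphi(x_j)=C\iint\Big\|\sum_jH\big(Vx_j+b,L(V)\big)\Big\|^2\prod_j\Big[\varphi(x_j)e^{-\|Vx_j+b\|^2/(2n)}\Big]dV\,db. \tag{3}$$
For fixed $(V,b)$, the function in square brackets is a positive multiple of a non-degenerate normal density.

The statistic $Q(H)$ is bounded. Under $\mathbb E_0$, $\det(nS)$ is distributed as a product of independent chi-square variables with $n-1,\ldots,n-d$ degrees of freedom. Since $m<n-d$, we have $\mathbb E_0(\det S)^{-m/2}<\infty$, so that (3) is integrable.

Let $D$ be the competing test minus $\mathbf 1\{R>c\}$. Multiply (3) by $D$ and integrate. Fubini's theorem and (2) give $\mathbb E_0[D(\det S)^{-m/2}Q(H)]\ge0$. By (1), the same expectation vanishes if $Q(H)$ is replaced by an additive statistic. Hence
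$$\mathbb E_0\big[(\det S)^{-m/2}\,D\,(R-c)\big]\ge0 .$$
But $D\le0$ where $R>c$, and $D\ge0$ elsewhere. Thus $D(R-c)=0$ almost everywhere. ∎

For the applications, recall the skewness measures of Mardia [15] and of Móri, Rohatgi and Székely [17],
$$b_{1,d}=\frac1{n^2}\sum_{i,j}(Y_i^\top Y_j)^3,\qquad \widetilde b_{1,d}=\frac1{n^2}\sum_{i,j}Y_i^\top Y_j\|Y_i\|^2\|Y_j\|^2 .$$
For $d=1$ and $p_k=\sum_jY_j^k$, the Jarque–Bera statistic [13] is $\mathrm{JB}_n=\{4p_3^2+(p_4-3n)^2\}/(24n)$.

**Theorem 3.2.** *A test $\mathbf 1\{R>c\}$ of size $\alpha\in(0,1)$ is locally admissible, and hence admissible, in each of the following cases:*

*(a) $R=B_{n,a}$, where $a>0$ and $n\ge d+2$;*

*(b) $R=\mathrm{EN}_n$, where $n\ge d+2$;*

*(c) $R=b_{1,d}+\vartheta\,\widetilde b_{1,d}$, where $0\le\vartheta\le3/2$ and $n\ge d+3$;*

*(d) $R=\mathrm{JB}_n$, where $d=1$ and $n\ge3$.*

**Proof.** We first show that $\{R=c\}$ is a null set. The set $\{\det S>0\}$ is open and connected, because $n\geq d+2$. In cases (a), (c) and (d), $R$ is real analytic there, and it is not constant since $0<\alpha<1$. Its level sets are therefore null sets. In case (b), apply this argument after removing the samples with ties. The remaining set is connected if $d\ge2$. If $d=1$, its components are exchanged by permutations, which preserve $R$.

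It remains to show that $R\in\mathcal C_1$ in cases (a), (b), (d), and that $R\in\mathcal C_2$ in case (c).

(a) Put $\beta=(2a)^{-1/2}$ and $H(z)=e^{\mathrm i\beta z}$. Gaussian integration gives
$$Q(H)=\sum_{i,j}e^{-\|Y_i-Y_j\|^2/(4a)}\simeq B_{n,a}. \tag{4}$$

(b) Let $H(z)=\mathbf 1_{(-\infty,z]}-\mathbf 1_{(-\infty,0]}\in L^2(\mathbb R)$. Then $2\langle H(z),H(z')\rangle=|z|+|z'|-|z-z'|$. Since $\mathbb E|Gy|=\sqrt{2/\pi}\,\|y\|$, we obtain $Q(H)\simeq-\sum_{i,j}\|Y_i-Y_j\|\simeq\mathrm{EN}_n$.

(c) For $m=1$, we have $\sum_j(GY_j+g)^3=\sum_j(GY_j)^3+3ng\|G\|^2+ng^3$. Wick's formula yields
$$Q(z^3)=3n^2\big(2b_{1,d}+3\widetilde b_{1,d}\big)+\text{const}.$$
This statistic also lies in $\mathcal C_2$, since $H$ may ignore a coordinate. For $m=2$, the same formula gives
$$Q\big((z_1+\mathrm iz_2)^3\big)=48\sum_{i,j}(1+Y_i^\top Y_j)^3=48n^2(1+3d+b_{1,d}).$$
Up to a constant, $R$ is a nonnegative combination of these two statistics.

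(d) We have $Q(z^3)=15p_3^2+\text{const}$ and
$$\sum_j(GY_j+g)^4=G^4p_4+4G^3gp_3+6nG^2g^2+ng^4 .$$
Thus $Q(z^4)-105p_4^2-240p_3^2$ is additive, and $Q(z^4)+12Q(z^3)\simeq p_4^2+4p_3^2\simeq\mathrm{JB}_n$. ∎

Case (c) contains Mardia's test and, for $\vartheta=1/2$, the limit of the rescaled statistic $T_{n,a}$ as $a\to\infty$, see [7, Theorem 2.2]. Case (a) bears on the choice of the tuning parameter. At a given size, no other value of $a$, and no data-driven rule for selecting $a$, improves uniformly on any fixed value.

## 4 The test based on $T_{n,a}$

By [7, Theorem 2.1],
$$T_{n,a}\simeq\sum_{i,j}Y_i^\top Y_j\,e^{-\|Y_i-Y_j\|^2/(4a)}. \tag{5}$$
The double sums in (4) and (5) enter $B_{n,a}$ and $T_{n,a}$ with the same factor $n^{-1}(\pi/a)^{d/2}$.

**Theorem 4.1.** *Let $a>0$. A test $\mathbf 1\{R>c\}$ of size $\alpha\in(0,1)$ is locally admissible, and hence admissible, in each of the following cases:*

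*(a) $R=T_{n,a}+\delta B_{n,a}$, where $n\ge d+3$ and $\delta\ge\min\{1,d/(n-d-2)\}$;*

*(b) $R=T_{n,a}$, where $d=1$ and $n\ge3+1/(2a)$.*

**Proof.** As before, $\{R=c\}$ is a null set. We show that $R\in\mathcal C_m$ for $m=n-d-1\ge2$. Again, $\beta=(2a)^{-1/2}$.

(a) Let a prime denote deletion of the last row, and let $\Pi$ be the orthogonal projection onto the column space of $G'$. This projection is determined by $L(G)$. Put $H(z,L)=e^{\mathrm i\beta z_m}\Pi z'$. Since $\Pi(G'y+g')=G'y+\Pi g'$,
$$Q(H)=\sum_{i,j}\big((m-1)Y_i^\top Y_j+\min\{m-1,d\}\big)e^{-\|Y_i-Y_j\|^2/(4a)} .$$
This covers the smallest value of $\delta$. For larger values, add a multiple of (4).

(b) Now $G$ is a vector. Put $e=G/\|G\|$ and $\zeta_j=e^\top(GY_j+g)=\|G\|Y_j+g_0$, where $g_0$ is standard normal and independent of $G$. The last coordinate $U$ of $e$ is independent of $(\|G\|,g_0)$, and its density is proportional to $(1-u^2)^{(m-3)/2}$. Since $U\|G\|=G_m$ and $(1-U^2)\|G\|^2=\|G'\|^2$,
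$$\mathbb E_{G,g}\big[(1-U^2)(\zeta_i\zeta_j-1)e^{\mathrm i\beta U(\zeta_i-\zeta_j)}\big]=(m-1)Y_iY_je^{-(Y_i-Y_j)^2/(4a)} .$$
With $F(u)=\sum_je^{\mathrm i\beta u\zeta_j}$ and $\omega(u)=(1-u^2)^{(m-1)/2}$, summation gives
$$T_{n,a}\simeq\mathbb E_{G,g}\int_{-1}^1\big(2a|F'|^2-|F|^2\big)\omega\,du .$$

We use the substitution familiar from Hardy's inequality. Write $F=n+uK$, where $K(u)=\sum_j(e^{\mathrm i\beta u\zeta_j}-1)/u$. Then $|F|^2-u^2|K|^2$ contributes only an additive statistic, and $|F'|^2=(u|K|^2)'+u^2|K'|^2$. As $\omega(\pm1)=0$, integration by parts yields
$$T_{n,a}\simeq\mathbb E_{G,g}\int_{-1}^1\Big\{2a|K'|^2+\Big(\frac{2a(m-1)}{1-u^2}-1\Big)|K|^2\Big\}u^2\omega\,du .$$
Both coefficients are nonnegative, because $2a(m-1)=2a(n-3)\ge1$. The integral thus has the form $\|\sum_j\eta(\zeta_j)\|^2$ for a Hilbert space valued function $\eta$ of at most quadratic growth. It does not change if $e$ is replaced by $-e$. We may therefore take $H(z,L)=\eta(e_L^\top z)$, where $e_L$ is a measurably chosen unit vector spanning $L$. ∎

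For $d\ge2$, the correction in (a) cannot be dropped. By [7, Corollary 3.2], the null law of $T_{n,a}$ converges to that of a nontrivial weighted sum of chi-square variables with positive weights. The critical values for a fixed level $\alpha\in(0,1)$ therefore satisfy the assumption of the next theorem.

**Theorem 4.2.** *Let $d\ge2$ and $a>0$, and put $\phi_n=\mathbf 1\{T_{n,a}>c_n\}$, where $c_n\to c\in(0,\infty)$. For each sufficiently large $n$, there is a randomized affine invariant test $\phi_n'$ of the same size as $\phi_n$ such that, for every $N\in\mathcal N_d$ and every direction $h$,*
$$\mathbb E_{N_{\varepsilon,h}}\phi_n'-\mathbb E_{N_{\varepsilon,h}}\phi_n=C_n(N,h)\,\varepsilon^2+O(|\varepsilon|^3)\quad(\varepsilon\to0),\qquad C_n(N,h)>0 .$$
*In particular, $\phi_n$ is not locally admissible.*

The proof is given in Appendix A. Its starting point is that the kernel in (5) does not see mass at the origin. For $d\ge2$, such a mass can be approximated by rearrangements of the sample that preserve its mean and covariance matrix. The dimension enters only through the fact that $\int_{\mathbb R^d}(1+\|y\|^2)^{-1}dy=\infty$ if and only if $d\ge2$.

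## 5 Summary and outlook

For $n\geq d+2$, no test of the same size is uniformly more powerful than a BHEP test or the energy test, and this remains true when only small bounded perturbations of normal laws are considered. For fixed $a$, fixed level and large $n$, the test based on $T_{n,a}$ has this local property exactly when $d=1$. For fixed $d$ and $a$, the smallest correction in Theorem 4.1(a) is $O_{\mathbb P}(1/n)$ under $H_0$ and under contiguous alternatives. It therefore leaves the corresponding limit laws of [7] unchanged.

Theorem 4.2 is qualitative. It gives no lower bound for the gain in power, and the range of $\varepsilon$ in which there is a gain depends on $N$ and $h$. We have not decided whether the test based on $T_{n,a}$ is admissible in the global sense for $d\ge2$. Other open problems are the smallest possible $\delta$ in Theorem 4.1(a), and the status of the variant of $T_{n,a}$ suggested in [7], in which $t\psi(t)$ is replaced by $t\psi_n(t)$.

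## A Proofs

Throughout the appendix, $d\ge2$, $m=2d+3$ and $p=d(d+3)/2$. We use two classical topological results.

- *Poincaré–Miranda:* a continuous map from a box in $\mathbb R^q$ to $\mathbb R^q$ has a zero if, for each $i$, its $i$th component is negative on one and positive on the other of the two faces orthogonal to the $i$th axis.
- *Borsuk–Ulam:* each continuous odd map from the sphere $\mathbb S^5$ to $\mathbb R^5$ has a zero.

### A.1 Rearrangements that preserve mean and covariance

For a tuple $u=(u_1,\ldots,u_k)$ of points of $\mathbb R^d$ and a function $f$ on $\mathbb R^d$, write $f[u]=\sum_jf(u_j)$. We regard $s(y)=(y,yy^\top)$ and $s_\circ=(0,\mathrm I_d)$ as elements of $\mathbb R^p$.

A *fibre* is the set of all tuples of a given length $k$ with a given mean and a given nonsingular covariance matrix. Viewed as $k\times d$ matrices, these tuples form an orbit of the group of orthogonal matrices that fix $(1,\ldots,1)^\top$. A fibre is thus a copy of a Stiefel manifold. It is compact and analytic, and it is connected if $k\ge d+2$.

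A *move* is a pair $\xi=(\xi^+,\xi^-)$ of tuples in one fibre, and $-\xi$ is the reversed pair. In linear combinations, $\xi$ stands for the signed measure $\delta_{\xi^+}-\delta_{\xi^-}$. For a linear combination $\nu$ of moves, put $f[\nu]=\int f[u]\,\nu(du)$. Affine maps act on tuples pointwise, and hence on such $\nu$.

Let $\mathrm{cs}_y(t)=\cos(t^\top y)+\sin(t^\top y)$, and put
$$\Psi(y)=(1,y)\,\mathrm{cs}_y,\qquad \Phi_0(y)=y\,\mathrm{cs}_y,\qquad \Phi(y)=\Phi_0(y)-\mathbb E_0\Phi_0(X_1).$$
Let $\mathbb H$ be the closed span of the $\Phi_0(y)$ in $L^2(w_a;\mathbb R^d)$. It has infinite dimension. Since $\mathbb E_0\Phi_0(X_1)(t)=t\psi(t)$, separating even and odd functions of $t$ as in [7, Section 3] gives
$$nT_{n,a}(x)=\|\Phi[x]\|^2\qquad\text{if }s[x]=ns_\circ. \tag{6}$$

**Lemma A.1.** *Let $a'>0$, and regard $\Psi(y)$ as an element of $L^2(w_{a'};\mathbb R^{1+d})$.*

*(i) If $\Gamma$ is an element of this space and $f(y)=\langle\Gamma,\Psi(y)\rangle$ is a polynomial, then $f=0$.*

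*(ii) Let $U$ be a nonempty open subset of a fibre of length $m$. Each $\Psi(y)$ is a limit of elements $\Psi[\nu]$, where $\nu$ is a rational linear combination of moves within $U$. In particular, the vectors $\Phi[\xi]$ of these moves span a dense subspace of $\mathbb H$.*

**Proof.** (i) We have $f(y)=f_0(y)+\sum_iy_if_i(y)$, where $f_i(y)=\int\Gamma_i\,\mathrm{cs}_y\,w_{a'}\,dt$. Each $f_i$ is real analytic, and it is square integrable by Plancherel's theorem. Thus $\int f(y)^2(1+\|y\|^2)^{-1}dy<\infty$. The mean square of a nonzero polynomial over the sphere of radius $r$ is bounded away from zero for large $r$. Since $\int_1^\infty r^{d-3}dr=\infty$, we conclude that $f=0$.

(ii) Let $\Gamma$ be orthogonal to $\Psi[\xi]$ for all moves within $U$. It suffices to show that $f=0$. The function $u\mapsto f[u]$ is constant on $U$, and by analyticity on the whole fibre. By the Lagrange multiplier rule, for each $u$ in the fibre there is an affine map that agrees with $\nabla f$ at $u_1,\ldots,u_m$.

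Choose $u$ such that its first $d+1$ points are affinely independent and its last $d+2$ points have a nonsingular covariance matrix. Keep the first $d+1$ points fixed, which determines the affine map, and let the others range over their own fibre. The last point then sweeps out a solid ellipsoid, on which $\nabla f$ is affine. By analyticity $f$ is a polynomial, and (i) applies. ∎

The next lemma completes a bounded number of given points to a suitable sample.

**Lemma A.2.** *Fix $k\in\mathbb N$, $s_*\in\mathbb R^p$, a bounded set $\mathcal B\subset\mathbb H$, and a compact set $\mathcal K\subset\mathbb H^2$ of linearly independent pairs. For all sufficiently large $n$, the following holds. For each $F_0\in\mathcal B$ and each $(F,F')\in\mathcal K$, there is an $(n-k)$-tuple $z$ with $s_*+s[z]=ns_\circ$ such that $Z=F_0+\Phi[z]$ satisfies*
$$\langle Z,F\rangle=\langle Z,F'\rangle=0,\qquad\|Z\|^2+\|F\|^2+\|F'\|^2=nc_n .$$

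**Proof.** Put $\Theta(y)=(\Phi(y),s(y)-s_\circ)$, a smooth map into $\mathbb H\times\mathbb R^p$. Let $\chi$ range over the continuous compactly supported vector fields on $\mathbb R^d$. The vectors $\mathbb E_0[\Theta'(X_1)\chi(X_1)]$ form a dense subspace. Indeed, if $(\Gamma,\theta)$ is orthogonal to all of them, then $\langle\Gamma,\Phi_0(y)\rangle+\theta^\top s(y)$ is constant. Lemma A.1(i) gives $\Gamma=0$, and then $\theta=0$.

Fix $\epsilon>0$ and orthonormal $e_1,e_2,e_3\in\mathbb H$. Consider the box of all $(\lambda,\sigma)\in\mathbb R^3\times\mathbb R^p$ with
$$|\lambda_1|,|\lambda_2|\le\sqrt c/2,\qquad0\le\lambda_3\le2\sqrt c,\qquad\|\sigma\|_\infty\le1 .$$
Choose fields $\chi_{\lambda,\sigma}$, linear in $(\lambda,\sigma)$, such that $\mathbb E_0[\Theta'(X_1)\chi_{\lambda,\sigma}(X_1)]$ is within $\epsilon$ of $(\sum_i\lambda_ie_i,\sigma)$ on this box. For i.i.d. standard normal $X_j$, put $z_j=X_j+n^{-1/2}\chi_{\lambda,\sigma}(X_j)$, $j\le n-k$. Taylor's formula and the law of large numbers give, uniformly on the box,
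$$n^{-1/2}\Theta[z]=n^{-1/2}\sum_j\Theta(X_j)+\mathbb E_0[\Theta'(X_1)\chi_{\lambda,\sigma}(X_1)]+o_{\mathbb P}(1).$$
By the central limit theorem in Hilbert spaces, the first term converges in law to a centred Gaussian element. Such an element has norm less than $\epsilon$ with positive probability. For each large $n$, some realization therefore yields a continuous map $(\lambda,\sigma)\mapsto z$ with
$$\Big\|n^{-1/2}\Theta[z]-\Big(\sum_i\lambda_ie_i,\sigma\Big)\Big\|\le3\epsilon\quad\text{on the box}.$$

The Gram–Schmidt procedure maps $\mathcal K$ onto a compact set of orthonormal pairs $(f_1,f_2)$. Hence finitely many triples $(e_1,e_2,e_3)$ suffice to ensure that each such pair is within $\epsilon$ of some $(e_1,e_2)$. For the corresponding map $z$, the functions
$$\frac{\langle Z,f_1\rangle}{\sqrt n},\qquad\frac{\langle Z,f_2\rangle}{\sqrt n},\qquad\frac{\|Z\|^2+\|F\|^2+\|F'\|^2}n-c_n,\qquad\frac{s_*+s[z]-ns_\circ}{\sqrt n}$$
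differ from $\lambda_1$, $\lambda_2$, $\|\lambda\|^2-c$ and $\sigma$ by $O(\epsilon)+o(1)$, uniformly over the box, $\mathcal B$ and $\mathcal K$. For small $\epsilon$ and large $n$, they have a common zero by the Poincaré–Miranda theorem. ∎

### A.2 Signed measures with prescribed marginals

Let $M$ be the fibre of length $m$ with mean $0$ and covariance matrix $\mathrm I_d$. Fix affine bijections $\gamma_0,\ldots,\gamma_{p+1}$ of $\mathbb R^d$ that do not depend on $n$. For large $n$, divide a sample $x$ into the following blocks:

- for each $l=0,\ldots,p+1$, two *main blocks*, each ranging over $\gamma_lM$;
- two *auxiliary blocks*, each ranging over the fibre of length $6m$ with mean $0$ and covariance matrix $\mathrm I_d$;
- a last block of all remaining points, ranging over the fibre for which $s[x]=ns_\circ$.

A *design* is a finitely supported signed measure $\Delta$ on the product of these fibres such that
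$$\Delta(\{x\})\,\big(T_{n,a}(x)-c_n\big)<0\quad\text{at each atom }x. \tag{7}$$
Thus a design is positive at accepted samples and negative at rejected ones. Sums and positive multiples of designs are designs.

**Lemma A.3.** *There is a nonempty open set $U\subset M$ with the following property for all sufficiently large $n$. Suppose that $\nu$ is a rational linear combination of moves within $U$, and that the rational numbers $\varrho_0,\ldots,\varrho_{p+1}$ satisfy*
$$\sum_l\varrho_l\|\Phi[\gamma_l\nu]\|^2<0. \tag{8}$$
*Then there is a design whose marginal on the $l$th pair of main blocks is $\varrho_l\,\gamma_l\nu\otimes\gamma_l\nu$ for each $l$, and whose marginal on every other pair of blocks is zero.*

**Proof.** Let $\mathcal R$ be the set of families of two-block marginals of designs. It is closed under addition and under multiplication by positive numbers. For a move $\xi$, put $\hat\xi=\Phi[\xi]/2$. For moves $\xi,\xi'$ in different blocks, let $\xi\cdot\xi'$ be the family that equals $\xi\otimes\xi'$ on this pair of blocks and zero on all other pairs. We extend the product bilinearly, and we call $\langle\hat\xi,\hat\xi'\rangle$ the *value* of $\xi\cdot\xi'$.

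*Step 1: auxiliary moves.* By Lemma A.1(ii), there are smooth curves $u^1,\ldots,u^6$ in $M$ along which $u\mapsto\Phi[u]$ has linearly independent derivatives at $0$. For $e\in\mathbb S^5$ and a small fixed $\lambda>0$, put
$$u(e)=\big(u^1(\lambda e_1),\ldots,u^6(\lambda e_6)\big),\qquad\zeta(e)=\big(u(e),u(-e)\big).$$
Then $\zeta(e)$ is a move in the auxiliary fibre, $\hat\zeta$ is continuous and odd, and $r_0=\min_e\|\hat\zeta(e)\|>0$. Call a move $\xi$ in a main block *small* if $\|\hat\xi\|\le r_0/10$.

*Step 2: a design with four atoms.* Let $\xi,\xi'$ be small moves in different main blocks. Place $\zeta=\zeta(e)$ and $\zeta'=\zeta(e')$ in the first and the second auxiliary block. Put $F=\hat\xi+\hat\zeta$ and $F'=\hat\xi'+\hat\zeta'$. We claim that, for $n$ beyond a bound independent of these choices,
$$-r_0^2/2\le\langle F,F'\rangle<0\quad\Longrightarrow\quad(\xi+\zeta)\cdot(\xi'+\zeta')\in\mathcal R. \tag{9}$$

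The pairs $(F,F')$ of this form with $|\langle F,F'\rangle|\le r_0^2/2$ make up a compact set. They are linearly independent, since $\|F\|,\|F'\|\ge0.9\,r_0$. For signs $\sigma,\sigma'$, let $x_{\sigma,\sigma'}$ have the entries $\xi^\sigma,\zeta^\sigma,\xi'^{\sigma'},\zeta'^{\sigma'}$ in the four blocks concerned, and fixed entries elsewhere. Then
$$\Phi[x_{\sigma,\sigma'}]=F_0+\Phi[z]+\sigma F+\sigma'F',$$
where $z$ is the last block and $F_0$ lies in a fixed bounded set. Choose $z$ by Lemma A.2. By (6),
$$n\big(T_{n,a}(x_{\sigma,\sigma'})-c_n\big)=2\sigma\sigma'\langle F,F'\rangle .$$
Hence $\sum_{\sigma,\sigma'}\sigma\sigma'\delta_{x_{\sigma,\sigma'}}$ is a design. Its marginal on a pair of blocks vanishes unless one block depends on $\sigma$ and the other on $\sigma'$. The remaining four marginals are those in (9).

*Step 3: two products.* We show that $\xi\cdot\xi'+\eta\cdot\eta'\in\mathcal R$ whenever the four moves are small and the values $v_1,v_2$ of the two products satisfy $v_1+v_2<0$.

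Put $t=(v_2-v_1)/2$, so that $|t|\le r_0^2/100$. Let $K\subset\mathbb S^5$ be the compact symmetric set on which $\hat\zeta(e)$ is orthogonal to $\hat\xi,\hat\xi',\hat\eta,\hat\eta'$. We claim that $\langle\hat\zeta(e),\hat\zeta(e')\rangle=t$ for some $e,e'\in K$.

Otherwise, by oddness, neither $t$ nor $-t$ is attained. For $e\in K$, the set
$$C_e=\{e'\in K:\langle\hat\zeta(e),\hat\zeta(e')\rangle>|t|\}$$
is then open and closed in $K$, contains $e$, and is disjoint from $-C_e$. Cover $K$ by finitely many of these sets, say $C_1,\ldots,C_q$. The function $\sum_i3^{-i}(\mathbf 1_{C_i}-\mathbf 1_{-C_i})$ is continuous, odd and nowhere zero on $K$. Extend it continuously to $\mathbb S^5$ and take the odd part. Together with the four inner products that define $K$, it gives an odd map $\mathbb S^5\to\mathbb R^5$ without a zero. This contradicts the Borsuk–Ulam theorem.

With such $e,e'$, apply (9) to the four products
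$$(\xi\pm\zeta)\cdot(\xi'\pm\zeta'),\qquad(\eta\pm\zeta)\cdot(\eta'\mp\zeta').$$
In each case, $\langle F,F'\rangle=(v_1+v_2)/2\in[-r_0^2/100,0)$. The four products add up to $2(\xi\cdot\xi'+\eta\cdot\eta')$, which therefore belongs to $\mathcal R$.

*Step 4: many products.* Fix a small move $\eta$ with $\hat\eta\ne0$. In another main block, fix a nonempty connected open set $U'$ within which all moves are small. By Lemma A.1(ii), the function $u\mapsto\langle\hat\eta,\Phi[u]\rangle/2$ is not constant on $U'$. Its range thus contains a closed interval of some length $4\iota>0$.

Let $\pi_1,\ldots,\pi_q$ be products of small moves whose values $v_i$ lie in $[-\iota,\iota]$ and have mean $\bar v<0$. The numbers $\bar v-v_i$ sum to zero and are at most $2\iota$ in modulus. They can therefore be ordered so that all partial sums lie in $[-2\iota,2\iota]$. Hence there are tuples $u^{(0)},\ldots,u^{(q)}\in U'$, with $u^{(q)}=u^{(0)}$, such that $\pi_i'=\eta\cdot(u^{(i)},u^{(i-1)})$ has the value $\bar v-v_i$. By Step 3, $\pi_i+\pi_i'\in\mathcal R$. The sum of the $\pi_i'$ telescopes to zero, so that $\sum_i\pi_i\in\mathcal R$.

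Finally, choose $U$ so small that $\|\hat\xi\|\le\min\{r_0/10,\sqrt\iota\}$ for every move within each $\gamma_lU$. After clearing denominators and absorbing signs by reversing moves, the prescribed family of marginals becomes a sum of such products $\pi_i$. By (8), their total value is negative. ∎

### A.3 Proof of Theorem 4.2

*Step 1: choice of the design.* Take a non-degenerate simplex in $\mathbb R^p$ with vertices $\tau_1=s_\circ,\tau_2,\ldots,\tau_{p+1}$ and barycentre $\tau_0$. Write $\tau_l=(\mu_l,\Sigma_l+\mu_l\mu_l^\top)$. We choose the simplex so that $\mu_0\ne0$ and each $\Sigma_l$ is positive definite. Put $\gamma_l(y)=\Sigma_l^{-1/2}(y-\mu_l)$. Then
$$\gamma_1(0)=0\ne\gamma_0(0),\qquad s[\gamma_l^{-1}x]=n\tau_l\quad\text{if }s[x]=ns_\circ. \tag{10}$$

Fix $n$ so large that Lemma A.3 applies. On the group of affine bijections $\gamma(y)=Ay+b$, put $d\gamma=|\det A|^{n-d-1}dA\,db$. By a linear substitution, there are constants $\omega_l>0$ such that $\int f(\gamma\gamma_l)\,d\gamma=\omega_l\int f(\gamma)\,d\gamma$ for all nonnegative measurable $f$.

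We choose rational numbers $\varrho_l$ and $\kappa\in(0,1)$ with
$$-1<\varrho_0\omega_0<0,\qquad\varrho_1\omega_1\ge\kappa^{-2(p+1)},\qquad\varrho_l\omega_l\ge\kappa\quad(l\ge2), \tag{11}$$
and such that $\sum_l\varrho_l\|\Phi_0(\gamma_l(0))\|^2<0$. To do so, fix $\varrho_0$, then small positive $\varrho_2,\ldots,\varrho_{p+1}$, then $\kappa$, and finally $\varrho_1$. This works because $\Phi_0(\gamma_0(0))\ne0$, whereas $\Phi_0(\gamma_1(0))=0$.

Let $A_l$ be the linear part of $\gamma_l$, and put $a'=a/\max_l\|A_l\|^2$. For a finitely supported real measure $\beta$ on $\mathbb R^d$, the substitution $t\mapsto A_l^\top t$ gives
$$\Big\|\int\Phi_0\circ\gamma_l\,d\beta\Big\|^2=\int\Big\|\int\gamma_l(y)e^{\mathrm it^\top A_ly}\beta(dy)\Big\|^2w_a(t)\,dt\le C\,\Big\|\int\Psi\,d\beta\Big\|^2_{L^2(w_{a'})},$$
where $C$ does not depend on $\beta$. By Lemma A.1(ii), we can make $\Psi[\nu]$ arbitrarily close to $\Psi(0)$. Then $\Phi[\gamma_l\nu]=\Phi_0[\gamma_l\nu]$ is close to $\Phi_0(\gamma_l(0))$ for each $l$, and (8) holds. Let $\Delta$ be the design provided by Lemma A.3.

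*Step 2: construction of a test.* For a tuple $u$ with nonsingular covariance matrix $S_u$, and for $r>0$, let $q_u^r$ be the uniform density on the ellipsoid
$$\Big\{y:\ \sum_j(y_j-u_j)^\top S_u^{-1}(y_j-u_j)\le r^2\Big\}.$$
This construction commutes with affine maps. Moreover, the law of $s[y]$ under $q_u^r$ depends only on the fibre of $u$, since the orthogonal matrices that fix $(1,\ldots,1)^\top$ preserve $s[y]$ and map these ellipsoids onto each other.

Replace each atom of $\Delta$ by the product of the densities $q_u^r$ of its blocks, keeping its weight. This gives a bounded function $D_r^0$. For small $r$, it has compact support in $\{\det S>0\}$. By (7), for small $r$ it is also nonnegative where $\phi_n=0$ and nonpositive where $\phi_n=1$.

Average it with respect to left Haar measure:
$$D_r(x)=\int D_r^0(\gamma^{-1}x)\,|\det A|^{-d-1}dA\,db .$$
The function $D_r$ is affine invariant and has the same sign property. It is bounded, since by invariance we may assume $s[x]=ns_\circ$, and then only a fixed compact set of maps $\gamma$ contributes. The same bound applies with $|D_r^0|$ in place of $D_r^0$, which justifies the uses of Fubini's theorem below.

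For a sequence $r_k\downarrow0$ with $r_1$ sufficiently small, put
$$\phi_n'=\phi_n+\sum_{k\ge1}\frac{2^{-k}D_{r_k}}{1+\sup|D_{r_k}|}.$$
This is an affine invariant test.

*Step 3: expansion of the power.* Let $f$ be the density of $N$, and let $h$ be a direction. Then
$$\int D_r(x)\prod_jf(x_j)\big(1+\varepsilon h(x_j)\big)dx=\iint D_r^0(y)\prod_jf(\gamma y_j)\big(1+\varepsilon h(\gamma y_j)\big)dy\,d\gamma. \tag{12}$$
We can write $f(\gamma y)=\exp(\theta_0+\theta^\top s(y))$, where $\theta_0$ and $\theta$ depend on $\gamma$. A block in which no factor $h$ occurs therefore contributes a factor that depends only on its fibre. So the coefficients of $1$, $\varepsilon$ and $\varepsilon^2$ in (12) depend on $\Delta$ only through its marginals on at most two blocks.

All one-block marginals of $\Delta$ vanish, and hence the first two coefficients are zero. In particular, $\phi_n'$ and $\phi_n$ have the same size. To compute the third coefficient, put
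$$J_r(\gamma)=\iint q_u^r(y)\prod_{j=1}^mf(\gamma y_j)\sum_{j=1}^mh(\gamma y_j)\,dy\,\nu(du).$$
The $l$th pair of main blocks contributes $\varrho_lJ_r(\gamma\gamma_l)^2$, multiplied by the factors of the other blocks. Taking $\gamma\gamma_l$ as the new variable of integration, we find that the coefficient of $\varepsilon^2$ is
$$\int J_r(\gamma)^2\,e^{(n-2m)\theta_0}\sum_{l=0}^{p+1}\varrho_l\omega_l\Lambda_l(\theta)\,d\gamma,\qquad\Lambda_l(\theta)=\mathbb E\,e^{\theta^\top\sigma_l}. \tag{13}$$
Here $\sigma_l=s[\gamma_l^{-1}y]$, where $y$ consists of the $n-2m$ points outside the $l$th pair of main blocks, drawn blockwise from the densities $q_u^r$.

By (10), $\sigma_l$ tends uniformly to $n\tau_l-2ms_\circ$ as $r\to0$. Thus, for $r$ below a bound independent of $N$ and $h$, each possible value of $\sigma_0$ is a convex combination $\sum_{l\ge1}\lambda_l\,\mathbb E\sigma_l$ with all $\lambda_l\ge1/(2p+2)$. Jensen's inequality and the inequality between geometric and arithmetic means give
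$$e^{\theta^\top\sigma_0}\le\prod_{l\ge1}\Lambda_l^{\lambda_l}\le\big(\kappa^{-2(p+1)}\Lambda_1\big)^{\lambda_1}\prod_{l\ge2}(\kappa\Lambda_l)^{\lambda_l}\le\kappa^{-2(p+1)}\Lambda_1+\kappa\sum_{l\ge2}\Lambda_l .$$
Take expectations and use (11). The sum in (13) is then at least $(1+\varrho_0\omega_0)\Lambda_0>0$. Hence (13) is nonnegative, and it vanishes only if $J_r=0$ almost everywhere. The normalizing factor of $N_{\varepsilon,h}$ is $1+O(|\varepsilon|)$, so the asserted expansion holds with $C_n(N,h)\ge0$.

*Step 4: strict positivity.* Suppose that $C_n(N,h)=0$. Then $J_{r_k}=0$ almost everywhere for each $k$. Translation is continuous in $L^1_{\mathrm{loc}}$, so $J_r$ converges locally in $L^1$, as $r\to0$, to the product of a positive function and $(h\circ\gamma)[\nu]$. Consequently,
$$\sum_i\beta_i\,h(Ay_i+b)=0\quad\text{for almost all }(A,b),$$
where the $y_i$ are finitely many distinct points. By (8), not all $\beta_i$ vanish.

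Each mollification $\tilde h$ of $h$ satisfies this identity for all matrices $A$ and all $b$. Choose $e\in\mathbb R^d$ such that the numbers $e^\top y_i$ are distinct. By the Vandermonde determinant, there is a $k\geq 0$ with $\sum_i\beta_i(e^\top y_i)^k\ne0$. Put $A=t\,ve^\top$ and differentiate $k$ times at $t=0$. This gives $\partial_v^k\tilde h=0$ for every $v\in\mathbb R^d$. Thus $\tilde h$ is a bounded polynomial along each line, and hence constant. It follows that $h$ is almost everywhere constant, a contradiction. ∎
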